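# An Exchange Proof of the Constraint Boundary Theorem for Sequential Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be an arbitrary subset of $\mathbb R^n$ and let $C$ be an open convex set. Balas, Tama and Tind (1986) proved that $\operatorname{conv}[(\operatorname{conv}P)\setminus C]=\operatorname{conv}(P\setminus C)$ if and only if every segment from $P\cap C$ to $P\setminus C$ meets the boundary of $C$ at a point of $\operatorname{conv}(P\setminus C)$. We give a short, self-contained proof of this theorem in its full generality. The proof consists of one exchange between two terms of a convex combination. It uses no separation theorem, compactness argument or facial structure.

## 0. Introduction

Sequential convexification builds the convex hull of a feasible set by imposing one constraint at a time and taking a convex hull after each. Balas (1974, 1979) showed that this is valid for facial disjunctive programs. A short proof for the 0-1 case appears in Aprile, Conforti and Di Summa (2021).

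A reverse convex constraint deletes an open convex set $C$. When does it make no difference to the resulting hull whether the current set $P$ is convexified before the deletion? Balas, Tama and Tind (1986) answered this with their *Constraint Boundary Condition*, which involves only pairs of points of $P$. Their theorem is the subject of this note.

Their proof groups a convex combination into two barycenters, one for the points inside $C$ and one for the points outside. It then forms the array of boundary crossings of all inside–outside pairs. A lemma, proved by strong separation, shows that the segment between the barycenters meets the convex hull of this array. Finally, the given point is located on that segment by the standard fact that a segment from a point of $C$ to a point of its closure stays in $C$, except possibly at its far end.

A second route passes through the edge property of reverse convex programs, which goes back to Hillestad and Jacobsen (1980); see also Andersen, Louveaux and Weismantel (2010) and Averkov (2011, Theorem 3.1). It says that when an open convex set is deleted from a polytope, the vertices of the remaining hull lie on edges of the polytope. Applied to polytopes spanned by finite subsets of $P$, it leads to formula (1.3) below, so that formula is not claimed as new. Averkov's proof uses a separating hyperplane and a dimension count on faces.

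The proof given here treats one pair of points at a time and keeps only the standard fact just mentioned, which is proved in two lines. The barycenters, the separation lemma and the faces are not needed. Both of its devices are classical. Choosing a representation with fewest terms comes from the usual proof of Carathéodory's theorem. Splitting a simplex at a point of an edge is familiar from simplicial bisection, as in Horst (1976). The contribution is to notice that these two suffice when only terms *off the boundary of $C$* are counted. I have not found this argument in the literature. All comparisons refer to the 1986 report; I have not consulted its 1989 journal version.

Section 1 contains the theorem and its entire proof. Section 2 recovers the criterion for the sequential procedure, section 3 treats two special cases, and section 4 carries out the exchange on an example.

## 1. The Basic Relation

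Write $\operatorname{cl}C$ and $\operatorname{bd}C$ for the closure and boundary of an open convex set $C\subseteq\mathbb R^n$. Every segment $[x,y]$ with $x\in C$ and $y\notin C$ meets $\operatorname{bd}C$, for instance at its first point outside $C$. For $P\subseteq\mathbb R^n$, define the set of *crossing points*

$$Z=Z(P,C)=\bigcup_{x\in P\cap C,\ \ y\in P\setminus C}\big([x,y]\cap\operatorname{bd}C\big).$$

In the terminology of Balas, Tama and Tind, the **Basic Relation** is

$$\operatorname{conv}[(\operatorname{conv}P)\setminus C]=\operatorname{conv}(P\setminus C),\tag{1.1}$$

and the **Constraint Boundary Condition** is

$$Z\subseteq\operatorname{conv}(P\setminus C).\tag{1.2}$$

**Theorem 1.1** (Balas, Tama and Tind). *For every set $P\subseteq\mathbb R^n$ and every open convex set $C\subseteq\mathbb R^n$, conditions (1.1) and (1.2) are equivalent.*

We first record the standard fact mentioned in the introduction (cf. Rockafellar (1970), Theorem 6.1).

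**Lemma 1.2.** *Let $C$ be open and convex, and let $r=\sum_{i=1}^k\lambda_ip_i$ be a convex combination, with positive weights, of points of $\operatorname{cl}C$. If $p_1\in C$, then $r\in C$.*

**Proof.** For $i\ge2$ choose $q_i\in C$ so close to $p_i$ that $q_1=p_1+\lambda_1^{-1}\sum_{i\ge2}\lambda_i(p_i-q_i)$ lies in the open set $C$. Then $r=\sum_i\lambda_iq_i\in C$. $\square$

**Proof of Theorem 1.1.** It suffices to show that, whether or not (1.2) holds,

$$\operatorname{conv}[(\operatorname{conv}P)\setminus C]=\operatorname{conv}[(P\setminus C)\cup Z],\tag{1.3}$$

because the right side equals $\operatorname{conv}(P\setminus C)$ exactly when (1.2) holds. The inclusion $\supseteq$ is immediate, since $Z\subseteq\operatorname{conv}P$ and the open set $C$ is disjoint from its boundary.

For $\subseteq$, let $r\in(\operatorname{conv}P)\setminus C$. Write $r$ as a convex combination, with positive weights, of points of $P\cup Z$, *using as few terms as possible whose points lie off $\operatorname{bd}C$.*

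Suppose some term $\alpha x$ has $x\in C$. Since $r\notin C$, Lemma 1.2 gives a term $\beta y$ with $y\notin\operatorname{cl}C$. Both $x$ and $y$ lie off $\operatorname{bd}C$, so both belong to $P$, and $[x,y]$ contains a point $z\in Z$. Now

$$\frac{\alpha x+\beta y}{\alpha+\beta}\in[x,y]=[x,z]\cup[z,y].$$

Hence $\alpha x+\beta y$ can be rewritten, with the same total weight, using only $x$ and $z$, or only $z$ and $y$. After zero terms are dropped, this is a representation of $r$ with fewer terms off $\operatorname{bd}C$, a contradiction.

So every point used lies outside $C$, and $r\in\operatorname{conv}[(P\setminus C)\cup Z]$. $\square$

The original statement of (1.2) treats each set $[x,y]\cap\operatorname{bd}C$ as a single point. This agrees with our formulation: if there were two such points, Lemma 1.2 would put the one nearer to $x$ in $C$.

## 2. The Sequential Procedure

Let $F_1=G_1\subseteq\mathbb R^n$ be arbitrary, and let $C_1,\dots,C_m$ be open convex sets in a fixed order. Put

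$$F_{j+1}=(\operatorname{conv}F_j)\setminus C_j,\qquad G_{j+1}=G_j\setminus C_j,\qquad j=1,\dots,m.$$

The procedure computes the sets $\operatorname{conv}F_j$, while the $G_j$ are the true feasible sets. The criterion of Balas, Tama and Tind for correctness at every stage follows from Theorem 1.1 by their induction.

**Theorem 2.1.** *The equalities $\operatorname{conv}F_j=\operatorname{conv}G_j$, $j=2,\dots,m+1$, all hold if and only if all the pairs $(G_j,C_j)$, $j=1,\dots,m$, satisfy (1.2).*

**Proof.** The equality is trivial for $j=1$. If it holds for $j$, then the equality for $j+1$ reads

$$\operatorname{conv}[(\operatorname{conv}G_j)\setminus C_j]=\operatorname{conv}(G_j\setminus C_j).$$

By Theorem 1.1 this is equivalent to (1.2) for $(G_j,C_j)$. Both implications follow by induction. $\square$

## 3. Two Special Cases

Balas, Tama and Tind point out that their condition is automatic when $P\subseteq\operatorname{cl}C$. Indeed, each $y\in P\setminus C$ then lies on $\operatorname{bd}C$ and is itself the crossing point of $[x,y]$. Thus $Z\subseteq P\setminus C$.

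They also remark that only pairs of vertices need be tested when $\operatorname{conv}P$ is a polytope. Formula (1.3) gives this for any generating subset of $P$.

**Corollary 3.1.** *Let $C$ be open and convex, and let $V\subseteq P$ satisfy $\operatorname{conv}V=\operatorname{conv}P$. Then (1.1) holds if and only if $Z(V,C)\subseteq\operatorname{conv}(P\setminus C)$.*

**Proof.** By (1.3) applied to $V$, the left side of (1.1) equals $\operatorname{conv}[(V\setminus C)\cup Z(V,C)]$. It always contains $\operatorname{conv}(P\setminus C)$. Since $V\setminus C\subseteq P\setminus C$, the reverse inclusion holds exactly when $Z(V,C)\subseteq\operatorname{conv}(P\setminus C)$. $\square$

## 4. A Planar Example

Let $C$ be the open unit disc, and let $P$ consist of $x=(0,0)$, $y=(2,0)$ and $y'=(0,2)$. The crossing points are $z=(1,0)$ and $z'=(0,1)$. For the point $r=(5/4,1/4)\notin C$, two exchanges give

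$$r=\tfrac14x+\tfrac58y+\tfrac18y'=\tfrac18x+\tfrac58y+\tfrac14z'=\tfrac14z+\tfrac12y+\tfrac14z'.$$

The first exchange removes the outside point $y'$, and the second removes the inside point $x$. The number of terms off the circle falls from three to two to one.

Here $\operatorname{conv}(P\setminus C)=[y,y']$ contains neither $z$ nor $r$, so both (1.2) and (1.1) fail. Adjoining $z$ and $z'$ to $P$ creates no further crossing points, and both conditions then hold.
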